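\documentclass[twoside]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{remark}[theorem]{{\itshape Remark}}
\newcommand{\Pb}{\mbox{\rm (P)}}
\newcommand{\Pbe}{\mbox{\rm (P$_\epsilon$)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{BV(\omega)}
\newcommand{\dv}{\operatorname{div}}
\numberwithin{equation}{section}

\title{The Influence of the Vector Norm and of the Control Domain on the $H^1$-Regularization of Control Problems in BV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $H^1$ term with weight $\epsilon$ is added to a semilinear elliptic control problem with total variation cost. The error in the optimal value is estimated without structural assumptions on the optimal control. On Lipschitz control domains it is $O(\epsilon^{p/(p+1)})$ if the dual of the vector norm defining the total variation has a modulus of smoothness of power $p\in[1,2]$. In the plane, and for an adjoint state in $H^2$, regularity of the domain can replace regularity of the norm. For every norm the error is $O(\epsilon^{q/(q+1)})$ on $C^{1,q-1}$ domains, and $O(\epsilon^{q/2})$ if a Tikhonov term is present; convex domains count as $q=2$. Plane examples for the Poisson equation with interior control show that the better of the two exponents is optimal for every pair $(p,q)$ without Tikhonov term, and that $q/2$ is optimal for the maximum norm with it. In this setting the maximum norm gives an error of exact order $\sqrt\epsilon$ on the L-shaped domain for an open set of targets. Without Tikhonov term it does so on every nonconvex polygon for some target.
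\end{abstract}

\begin{AMS}
35J61, 49J52, 49K20, 49N60, 49Q20
\end{AMS}

\begin{keywords}
optimal control, anisotropic total variation, elliptic regularization, convergence rates, reentrant corners
\end{keywords}

\section{Introduction}
\label{S1}
We consider the control problem
\[
\Pb\quad \min_{u\in\BV\cap L^2(\omega)} J(u)=\frac12\int_\Omega(y_u-y_d)^2dx+\alpha G(u)+\frac\beta2\Big(\int_\omega u\,dx\Big)^2+\frac\gamma2\int_\omega u^2dx,
\]
where the state $y_u$ solves
\begin{equation}
-\Delta y+f(x,y)=u\chi_\omega\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\label{E1.1}
\end{equation}
and $G$ is the total variation associated with a norm $|\cdot|$ on $\R^n$:
\[
G(u)=\sup\Big\{\int_\omega u\dv z\,dx: z\in C_c^\infty(\omega)^n,\ |z(x)|\le1\ \ \forall x\in\omega\Big\}.
\]
Here $\omega\subset\Omega$ are bounded Lipschitz domains in $\R^n$, $n=2$ or $3$, and $y_d\in L^2(\Omega)$. The weights satisfy $\alpha>0$ and $\beta,\gamma\ge0$, with $\gamma>0$ if $n=3$. We suppose throughout that \Pb\ has a solution.

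This problem was analyzed by Casas and Kunisch \cite{CK}. They show how the optimality conditions differ between the Euclidean norm $|\cdot|_2$ and the maximum norm $|\cdot|_\infty$. They also introduce the regularized problem
\[
\Pbe\quad \min_{u\in H^1(\omega)}J_\epsilon(u)=J(u)+\frac\epsilon2\int_\omega|\nabla u|_2^2\,dx
\]
and prove, by the same argument for both norms, that
\[
e(\epsilon)=\inf\Pbe-\inf\Pb
\]
tends to zero. We ask whether the choice of the norm affects the speed of this convergence. It does, and the size of the effect depends on the boundary of $\omega$.

To describe the results, let $p,q\in[1,2]$. We call the norm \emph{of type $p$} if the modulus of smoothness of its dual norm is $O(t^p)$. The Euclidean norm is of type $2$, whereas $|\cdot|_\infty$ is only of type $1$. We call $\omega$ \emph{of type $q$} if for some $C$ and every $x\in\partial\omega$ there is a Euclidean unit vector $m_x$ with $m_x\cdot(y-x)\le C|y-x|_2^q$ for all $y\in\omega$. Every domain is of type $1$, domains of class $C^{1,q-1}$ are of type $q$, and convex domains are of type $2$.

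For norms of type $p$ we prove $e(\epsilon)=O(\epsilon^{p/(p+1)})$ in every Lipschitz domain. If $n=2$ and the adjoint state belongs to $H^2(\omega)$, we obtain
\begin{equation}
e(\epsilon)=O\big(\epsilon^{s/(s+1)}\big),\qquad s=\max\{p,q\}.
\label{E1.2}
\end{equation}
For $\gamma=0$ this exponent is optimal for every pair $(p,q)$. Under the same hypotheses and for $\gamma>0$, every norm gives $e(\epsilon)=O(\epsilon^{q/2})$, which is optimal for $|\cdot|_\infty$. If $\gamma>0$ and $q=2$, we also find that the optimal controls belong to $H^1(\omega)$, whatever the norm.

The slow rate occurs in very simple situations. Let $f=0$, $\bar\omega\subset\Omega\subset\R^2$ and $\gamma=0$, and let $\omega$ be a polygon. The Euclidean norm gives $O(\epsilon^{2/3})$ for all targets. The maximum norm does so if and only if the polygon is convex; otherwise some target gives the exact order $\sqrt\epsilon$. On the L-shaped domain this order is attained on an open set of targets, also for $\gamma>0$.

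Let us comment on related work. Regularizations of the form \Pbe\ underlie the algorithms in \cite{HM,NW}. For linear equations, \cite[Section 2.3]{HM} strengthens the convergence statements of \cite{CK}, again without a rate. The relevance of the vector norm for finite element approximations was shown in \cite{CKP}. Extension by reflection followed by mollification is a standard source of error estimates on rectangles; see \cite{WL}. The exponent $2/3$ corresponds to smearing a jump over a width $\epsilon^{1/3}$, a scaling familiar from the formal theory of viscoplastic boundary layers \cite{Ol,BCHHM}. We do not know of earlier results on the dependence of the rate on the norm.

In image denoising, regularity up to the boundary is known for the Euclidean total variation in convex or smooth domains \cite{CCN,Po}; for smooth anisotropies see \cite{Me}. For the total variation generated by $|\cdot|_\infty$, {\L}asica, Moll and Mucha \cite{LMM} prove that continuity is preserved on rectangles, and they observe that a jump can be created in a nonconvex domain. Our lower bounds on polygons quantify this mechanism. In Section \ref{S3} we add the total variations of two opposite inner variations, an idea used by Valkonen \cite{Va} and by Chambolle and {\L}asica \cite{CL} to study jump sets. That argument gains nothing for a nondifferentiable norm, and a reflection across $\partial\omega$ does not preserve a general norm. In Section \ref{S4} we replace both by a prolongation of the level curves beyond the boundary.

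The paper is organized as follows. Section \ref{S2} collects properties of the cost functional and of the optimal controls. Upper bounds in terms of the norm are proved in Section \ref{S3}, and upper bounds in terms of the domain in Section \ref{S4}. Section \ref{S5} contains the lower bounds.

\section{Analysis of the cost functional and of the optimal controls}
\label{S2}
Let $N$ be the dual norm of $|\cdot|$. For $u\in\BV$ we denote by $|\nabla u|$ the variation of the measure $\nabla u$ with respect to $N$. Thus $G(u)=|\nabla u|(\omega)$, and $G(u)=\int_\omega N(\nabla u)\,dx$ for $u\in W^{1,1}(\omega)$. We use the coarea formula and strict approximation by functions in $C^\infty(\bar\omega)$ without further comment; see \cite[Chapter 3]{AFP}. Balls and distances are Euclidean, and $d(x)=\operatorname{dist}(x,\R^n\setminus\omega)$. Positive constants $c,C$ may depend on the data and on the solution under consideration, but never on $\epsilon$ or on the parameter $h$ used below.

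We fix an even function $\eta_0\in C_c^\infty(B_1)$ with $\int\eta_0^2\,dx=1$, and set $\eta=\eta_0^2$ and $\eta_h=h^{-n}\eta(\cdot/h)$.

The assumptions on $f$ are those of \cite{CK}. It is a Borel function, of class $C^2$ in $y$, with $f(\cdot,0)\in L^{\hat p}(\Omega)$ for some $\hat p>n/2$ and $\partial_yf\ge0$. For $y$ in bounded sets, $\partial_yf$ and $\partial_y^2f$ are bounded and $\partial_y^2f$ is continuous in $y$, uniformly in $x$. Then $y_u\in H_0^1(\Omega)\cap C(\bar\Omega)$, with bounds that are uniform for $u$ in bounded subsets of $L^2(\omega)$. Problem \Pb\ has a solution if, for instance, $\beta+\gamma>0$ or $f$ is affine in $y$ \cite[Theorem 4.1]{CK}.

Let $\bar u$ be a solution of \Pb\ and $\bar y$ its state. The adjoint state $\bar\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ solves
\[
-\Delta\bar\varphi+\partial_yf(x,\bar y)\bar\varphi=\bar y-y_d .
\]
The gradient of $F=J-\alpha G$ at $\bar u$ is $\bar g=\bar\varphi+\gamma\bar u+\beta\int_\omega\bar u\,dx$. We put
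\[
D(u)=\alpha G(u)+\int_\omega\bar gu\,dx .
\]
The first order condition \cite[Theorem 4.2]{CK} says that $\bar u$ minimizes $D$. Since $D$ is positively homogeneous,
\begin{equation}
D(\bar u)=0,\qquad D(u)\ge0\quad\forall u\in\BV\cap L^2(\omega).
\label{E2.1}
\end{equation}
In particular $\int_\omega\bar g\,dx=0$, so that $D$ is invariant under addition of constants. The next proposition is of a known type, compare \cite{BIM}; we include its short proof.

\begin{proposition}
\label{P2.1}
The control $\bar u$ belongs to $L^\infty(\omega)$, and $D(\chi_{\{\bar u>t\}})=0$ for every $t\in\R$.
\end{proposition}

\begin{proof}
Let $k\ge0$ and $w=(\bar u-k)_+$. The coarea formula gives $D(w)+D(\min\{\bar u,k\})=D(\bar u)$, hence $D(w)=0$. Take $k$ so large that $|\{\bar u>k\}|\le|\omega|/2$. From $\gamma\bar uw\ge0$ and the Sobolev--Poincar\'e inequality we get
\[
\alpha G(w)\le C\|w\|_{L^1(\omega)}\le C|\{\bar u>k\}|^{1/n}G(w).
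\]
Thus $w=0$ for large $k$. The bound from below is obtained in the same way.

The coarea formula also gives $\int_\R D(\chi_{\{\bar u>t\}})\,dt=D(\bar u)=0$, so the nonnegative integrand vanishes for almost all $t$. It vanishes for all $t$ by approximation of $t$ from above and lower semicontinuity.
\end{proof}

We set $M=\|\bar u\|_{L^\infty(\omega)}+1$ and note that $\bar g\in L^\infty(\omega)$.

Since $\omega$ is Lipschitz, there are $X\in C_c^\infty(\R^n)^n$ and $c_0,t_0>0$ with the following property; see \cite[Section 2]{EG}. For $0<t\le t_0$ the map $\Phi_t=\mathrm{id}+tX$ is a diffeomorphism with Lipschitz constant at most $2$, and $\Phi_t(\omega)+B_{2c_0t}\subset\omega$. Consequently
\begin{equation}
\Phi_t(\omega)\subset\{d>c_0t\},\qquad\Phi_t(\omega+B_{c_0t})\subset\omega .
\label{E2.2}
\end{equation}
A change of variables and an integration along the paths $t\mapsto\Phi_t(x)$ show that every $u\in\BV$ satisfies
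\begin{equation}
G(u\circ\Phi_t)\le(1+Ct)|\nabla u|(\Phi_t(\omega)),\qquad\|u\circ\Phi_t-u\|_{L^1(\omega)}\le Ct\,G(u).
\label{E2.3}
\end{equation}
We use these maps to show that the variation of a minimizer of $D$ cannot concentrate at the boundary. Similar shifts are used in capillarity theory to estimate the contact line \cite{DM}.

\begin{proposition}
\label{P2.2}
There is a constant $C$ such that every $u\in\BV$ with $\|u\|_{L^\infty(\omega)}\le M$ and $D(u)=0$ satisfies $G(u)\le C$ and
\begin{equation}
|\nabla u|(\omega\cap\{d\le t\})\le Ct,\qquad|\nabla u|(\omega\cap B_t(x))\le Ct^{n-1}
\label{E2.4}
\end{equation}
for all $t>0$ and $x\in\R^n$.
\end{proposition}

\begin{proof}
We have $\alpha G(u)=-\int_\omega\bar gu\,dx\le C$, so only small $t$ need to be considered. By \eqref{E2.1}--\eqref{E2.3},
\[
0\le D(u\circ\Phi_t)-D(u)\le-\alpha|\nabla u|(\omega\cap\{d\le c_0t\})+Ct .
\]
Setting $u$ equal to zero in the ball, we similarly get
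\[
0\le D(u\chi_{\omega\setminus B_t(x)})-D(u)\le-\alpha|\nabla u|(\omega\cap B_t(x))+Ct^{n-1}+Ct^n .
\]
These inequalities prove \eqref{E2.4}.
\end{proof}

\begin{proposition}
\label{P2.3}
Every $u\in\BV$ with $\|u\|_{L^\infty(\omega)}\le M$ satisfies
\begin{align}
J(u)-J(\bar u)\le{}&\alpha\big(G(u)-G(\bar u)\big)+\int_\omega\bar\varphi(u-\bar u)\,dx+\frac\gamma2\int_\omega(u^2-\bar u^2)\,dx\notag\\
&+C\Big|\int_\omega(u-\bar u)\,dx\Big|+C\|u-\bar u\|_{L^1(\omega)}^2 .
\label{E2.5}
\end{align}
\end{proposition}

\begin{proof}
The function $w=y_u-\bar y$ solves $-\Delta w+aw=(u-\bar u)\chi_\omega$ with a bounded coefficient $a\ge0$. Since $n\le3$, the solution operator of this equation maps $L^2(\Omega)$ into $L^\infty(\Omega)$ with a bound independent of $a$. By duality, $\|w\|_{L^2(\Omega)}\le C\|u-\bar u\|_{L^1(\omega)}$. The adjoint equation yields
\[
\int_\Omega(\bar y-y_d)w\,dx=\int_\omega\bar\varphi(u-\bar u)\,dx-\int_\Omega\bar\varphi\big[f(x,y_u)-f(x,\bar y)-\partial_yf(x,\bar y)w\big]dx .
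\]
The last integral is bounded in modulus by $C\|w\|^2_{L^2(\Omega)}$. Expanding the tracking term gives \eqref{E2.5}.
\end{proof}

\begin{remark}
\label{R2.4}
If $f$ is affine in $y$, then $J$ is strictly convex and coercive. Hence $\bar u$ is unique, \Pbe\ has a unique solution $u_\epsilon$, and $e(\epsilon)\to0$ implies $u_\epsilon\to\bar u$ in $L^1(\omega)$. Expanding the quadratic functional $F$ we find
\begin{equation}
D(u_\epsilon)+\frac12\|y_{u_\epsilon}-\bar y\|^2_{L^2(\Omega)}+\frac\gamma2\|u_\epsilon-\bar u\|^2_{L^2(\omega)}+\frac\epsilon2\|\nabla u_\epsilon\|^2_{L^2(\omega)}\le e(\epsilon).
\label{E2.6}
\end{equation}
In this case every bound for $e(\epsilon)$ is also an error estimate for the states and, if $\gamma>0$, for the controls.
\end{remark}

\section{Error estimates in terms of the norm}
\label{S3}
The modulus of smoothness of $N$ is
\[
\varrho(t)=\sup\Big\{\tfrac12\big(N(a+b)+N(a-b)\big)-1: N(a)=1,\ N(b)\le t\Big\}.
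\]
We need the following facts from \cite[Section 1.e]{LT}:
\begin{equation}
ct^2\le\varrho(t)\le t\quad(0<t\le1),\qquad\varrho(\lambda t)\le C\lambda^2\varrho(t)\quad(t>0,\ \lambda\ge1).
\label{E3.1}
\end{equation}
Moreover, $\varrho(t)=o(t)$ if $|\cdot|$ is strictly convex. If $p\in[1,2]$ and $p'$ is the conjugate exponent, then $|\cdot|_{p'}$ is of type $p$.

\begin{theorem}
\label{T3.1}
There are $C,h_0>0$ such that
\begin{equation}
e(\epsilon)\le C\Big(\varrho(h)+\frac\epsilon h\Big)\qquad\forall\epsilon>0,\ \ 0<h\le h_0 .
\label{E3.2}
\end{equation}
In particular, $e(\epsilon)=O(\sqrt\epsilon)$ for every norm, $e(\epsilon)=o(\sqrt\epsilon)$ for strictly convex norms, and $e(\epsilon)=O(\epsilon^{p/(p+1)})$ for norms of type $p$.
\end{theorem}

\begin{proof}
We smooth $\bar u$ with a variable radius of order $h\,d^{2/3}$; see \cite{HPR} for mollifiers of this kind.

\emph{Step 1: Construction.} Let $\tilde d\in C^\infty(\omega)$ be a regularized distance, that is, $cd\le\tilde d\le Cd$ and $|\nabla\tilde d|_2\le C$ \cite[Chapter VI]{St}. For $h\le1$ we define
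\[
r=\kappa h\,\tilde d\,(\tilde d+h^3)^{-1/3}\ \text{ in }\omega,\qquad r=0\ \text{ outside }\omega .
\]
We fix $\kappa>0$, independent of $h$, so that $r$ has Lipschitz constant at most $1/2$. Then $r\le d/2$ and
\begin{equation}
r\le Chd^{2/3},\qquad|\nabla r|_2\le Chd^{-1/3},\qquad r\ge chd^{2/3}\ \text{ in }\{d>c_0h^2\}.
\label{E3.3}
\end{equation}
For $\xi\in B_1$ the map $T_\xi(x)=x+r(x)\xi$ is a bi-Lipschitz homeomorphism of $\R^n$ that fixes every point outside $\omega$. Hence it is a diffeomorphism of $\omega$ onto itself. It satisfies $d/2\le d\circ T_\xi\le3d/2$, and its Jacobian is $1+\xi\cdot\nabla r\in[1/2,3/2]$. Its cofactor matrix is $I+A_\xi$, where
\[
A_\xi a=(\xi\cdot\nabla r)a-(\xi\cdot a)\nabla r .
\]
Both the Jacobian and the cofactor matrix are affine in $\xi$. We put
\[
v=\int_{B_1}\bar u\circ T_\xi^{-1}\,\eta(\xi)\,d\xi .
\]

\emph{Step 2: The total variation.} Write $\nabla\bar u=\nu|\nabla\bar u|$ with $N(\nu)=1$. The gradient of $\bar u\circ T_\xi^{-1}$ is the image under $T_\xi$ of the measure $(\nu+A_\xi\nu)|\nabla\bar u|$. Summing the first estimate in \eqref{E2.4} over dyadic layers, we therefore obtain
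\begin{equation}
\int_\omega d^{-2/3}\,d|\nabla v|\le C\int_\omega d^{-2/3}\,d|\nabla\bar u|\le C .
\label{E3.4}
\end{equation}
Since $\eta$ is even and $A_{-\xi}=-A_\xi$, the estimates \eqref{E3.1}, \eqref{E3.3} and \eqref{E3.4} give
\begin{align}
G(v)&\le\int_{B_1}\int_\omega\tfrac12\big[N(\nu+A_\xi\nu)+N(\nu-A_\xi\nu)\big]\,d|\nabla\bar u|\,\eta(\xi)\,d\xi\notag\\
&\le G(\bar u)+\int_\omega\varrho(Chd^{-1/3})\,d|\nabla\bar u|\le G(\bar u)+C\varrho(h).
\label{E3.5}
\end{align}

\emph{Step 3: The lower order terms.} For bounded $\psi$ a change of variables gives
\begin{equation}
\int_\omega\psi v\,dx=\int_\omega\bar u(x)\int_{B_1}\psi(T_\xi x)\big(1+\xi\cdot\nabla r(x)\big)\eta(\xi)\,d\xi\,dx .
\label{E3.6}
\end{equation}
Taking $\psi=1$ shows that $\int_\omega v\,dx=\int_\omega\bar u\,dx$. The same identity for $\bar u^2$ and Jensen's inequality show that $\int_\omega v^2dx\le\int_\omega\bar u^2dx$. Integrating along the segments $t\mapsto T_{t\xi}x$ we get $\|v-\bar u\|_{L^1(\omega)}\le C\|r\|_{L^\infty(\omega)}G(\bar u)\le Ch$.

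Next, $\Delta\bar\varphi\in L^2(\Omega)$. The interior $H^2$ estimate, summed over a Whitney covering of $\omega$, shows that $d\,|\nabla^2\bar\varphi|_2\in L^2(\omega)$. Take $\psi=\bar\varphi$ in \eqref{E3.6}. By Taylor's formula and $\int\xi\eta(\xi)\,d\xi=0$, the inner integral differs from $\bar\varphi(x)$ by at most
\[
\int_{B_1}\int_0^1\Big(r^2|\nabla^2\bar\varphi(T_{t\xi}x)|_2+r|\nabla r|_2|\nabla\bar\varphi(T_{t\xi}x)|_2\Big)dt\,\eta(\xi)\,d\xi .
\]
Changing variables and using \eqref{E3.3}, we arrive at
\[
\Big|\int_\omega\bar\varphi(v-\bar u)\,dx\Big|\le Ch^2\int_\omega\big(d^{4/3}|\nabla^2\bar\varphi|_2+d^{1/3}|\nabla\bar\varphi|_2\big)dx\le Ch^2 .
\]

\emph{Step 4: The Dirichlet integral.} By \eqref{E3.6}, $v(y)=\int_\omega\bar u(x)k(x,y)\,dx$, where
\[
k(x,y)=r(x)^{-n}\eta(\xi)\big(1+\xi\cdot\nabla r(x)\big),\qquad\xi=\frac{y-x}{r(x)} .
\]
If $|y-x|_2\le r(x)$, then $\frac23r(y)\le r(x)\le2r(y)$. Hence $v$ is smooth in $\omega$ and $|\nabla v|_2\le C/r$. With \eqref{E3.3} and \eqref{E3.4} this gives
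\[
\int_{\{d>c_0h^2\}}|\nabla v|_2^2\,dx\le\frac Ch\int_\omega d^{-2/3}\,d|\nabla v|\le\frac Ch .
\]

Finally, let $u_h=v\circ\Phi_{h^2}$. By \eqref{E2.2}, $u_h\in H^1(\omega)$ and $\|\nabla u_h\|^2_{L^2(\omega)}\le C/h$. By \eqref{E2.3}, $G(u_h)\le G(v)+Ch^2$ and $\|u_h-v\|_{L^1(\omega)}\le Ch^2$. Both $u_h$ and $v$ are bounded by $M$. Inserting Steps 2 and 3 in \eqref{E2.5} yields
\[
J_\epsilon(u_h)-J(\bar u)\le C\big(\varrho(h)+h^2+\epsilon/h\big),
\]
which is \eqref{E3.2} in view of \eqref{E3.1}. For a norm of type $p$ we take $h=\epsilon^{1/(p+1)}$; every norm is of type $1$. If $\varrho(t)=o(t)$, the choice $h=\lambda\sqrt\epsilon$ gives $\limsup_{\epsilon\to0}e(\epsilon)/\sqrt\epsilon\le C/\lambda$ for every $\lambda>0$.
\end{proof}

\section{Error estimates in terms of the domain}
\label{S4}
In this section $n=2$ and the norm is arbitrary. We assume that
\begin{equation}
\bar\varphi\in H^2(\omega).
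\label{E4.1}
\end{equation}
This holds if $\bar\omega\subset\Omega$, and also if $\Omega$ is convex or of class $C^{1,1}$ \cite{Gr}. We further assume that for every $x\in\partial\omega$ there is $m_x$ with $|m_x|_2=1$ and
\begin{equation}
m_x\cdot(y-x)\le\vartheta(|y-x|_2)\qquad\forall y\in\omega,
\label{E4.2}
\end{equation}
where $\vartheta\ge0$ is a nondecreasing function with $\vartheta(t)=o(t)$ as $t\to0$. This covers domains of class $C^1$ and domains of type $q>1$.

Let $a^\perp$ be the rotation of $a\in\R^2$ by a right angle. We measure curves with the norm $L(a)=N(a^\perp)$. If $\Gamma:[0,\ell(\Gamma)]\to\R^2$ is parametrized by $L$-arclength, we define the vector measure $\mu_\Gamma$ by
\[
\int z\cdot d\mu_\Gamma=\int_0^{\ell(\Gamma)}z(\Gamma(t))\cdot\Gamma'(t)^\perp\,dt .
\]
Its $N$-variation on a Borel set is at most the $L$-length of the part of $\Gamma$ in that set. Its curl is supported at the endpoints of $\Gamma$, and vanishes if $\Gamma$ is closed.

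\begin{proposition}
\label{P4.1}
There is $\ell_0>0$ with the following property. If $E\subset\omega$ has finite perimeter and $D(\chi_E)=0$, then
\[
\nabla\chi_E=\sum_\Gamma\mu_\Gamma\ \text{ in }\omega,\qquad G(\chi_E)=\sum_\Gamma\ell(\Gamma),
\]
for a finite family of curves with $\ell(\Gamma)\ge\ell_0$. Each of them is either a closed curve in $\omega$, or an arc in $\omega$ with both endpoints on $\partial\omega$.
\end{proposition}

\begin{proof}
Since $\omega$ is Lipschitz, $E$ has finite perimeter in $\R^2$. By \cite[Corollary 1]{ACMM}, the gradient of $\chi_E$ in $\R^2$ is the sum of the measures associated with countably many oriented rectifiable Jordan curves, whose Euclidean lengths add up to the perimeter. There is thus no cancellation in this sum. Taking the maximal subarcs of these curves that lie in $\omega$, we obtain the two identities with a countable family. The two endpoints of an arc may coincide.

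Let $\Gamma$ be a member of the family whose length $\ell$ is small. If $\Gamma$ is not closed, we close it by a path in $\partial\omega$ of length at most $C\ell$. The measure of the closed curve is curl free. It is therefore the gradient of a function $v\in BV(\R^2)$ that vanishes outside a disc of radius $C\ell$. The Sobolev inequality gives $\|v\|_{L^1(\R^2)}\le C\ell^2$. Since $\nabla v=\mu_\Gamma$ in $\omega$, we have $G(\chi_E-v)\le G(\chi_E)-\ell$. Consequently
\[
0\le D(\chi_E-v)-D(\chi_E)\le-\alpha\ell+C\ell^2 .
\]
This bounds $\ell$ from below, and so the family is finite.
\end{proof}

For $0<h\le1$ we round $\bar u$ to the function $u=h^2\lceil\bar u/h^2\rceil$. Up to a constant, it is a finite sum $h^2\sum_j\chi_{E_j}$ with $E_j=\{\bar u>jh^2\}$. Proposition \ref{P2.1} gives
\[
0\le D(u)\le h^2\sum_jD(\chi_{E_j})=0 .
\]
Hence Proposition \ref{P2.2} applies to $u$, and
\begin{equation}
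G(u)=h^2\sum_jG(\chi_{E_j}),\qquad\|u-\bar u\|_{L^\infty(\omega)}\le h^2,\qquad G(u)\le G(\bar u)+Ch^2 .
\label{E4.3}
\end{equation}
The last inequality follows from $D(u)=D(\bar u)$.

We now extend $u$ in such a way that, when $\omega$ is translated, the variation gained outside $\omega$ cancels to first order the variation lost under the opposite translation.

\begin{proposition}
\label{P4.2}
For small $h$ the function $u$ has an extension $\tilde u\in BV(U)$ to $U=\omega+B_h$ such that $\|\tilde u\|_{L^\infty(U)}\le M$, $|\nabla\tilde u|(U\setminus\omega)\le Ch$, and
\begin{equation}
\tfrac12\big(|\nabla\tilde u|(\omega+\xi)+|\nabla\tilde u|(\omega-\xi)\big)\le G(u)+C\vartheta(Ch)\qquad\forall\xi\in B_h .
\label{E4.4}
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the collection, with repetitions, of the curves given by Proposition \ref{P4.1} for the sets $E_j$. Then
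\begin{equation}
\nabla u=h^2\sum_{\Gamma\in\mathcal G}\mu_\Gamma,\qquad h^2\sum_{\Gamma\in\mathcal G}\ell(\Gamma)=G(u),\qquad h^2\,\#\mathcal G\le\frac{G(u)}{\ell_0}\le C .
\label{E4.5}
\end{equation}
For $x\in\partial\omega$, let $\lambda_x$ be the positive multiple of $m_x$ with $\max\{\lambda_x\cdot a:L(a)=1\}=1$, and let $a_x$ be a maximizer. With $C_0=\sup_x|\lambda_x|_2$, condition \eqref{E4.2} implies
\begin{equation}
\lambda_x\cdot(y-x)>C_0\vartheta(|y-x|_2)\quad\Longrightarrow\quad y\notin\omega .
\label{E4.6}
\end{equation}
Put $C_1=1+\|X\|_\infty/c_0$ and $\Lambda=C_0C_1+1$. We prolong every arc $\Gamma\in\mathcal G$ at each of its two endpoints $x$ by the segment between $x$ and $x+\Lambda ha_x$, and call the result $\tilde\Gamma$. For closed curves in $\omega$ we set $\tilde\Gamma=\Gamma$. Let $\tilde\mu=h^2\sum_\Gamma\mu_{\tilde\Gamma}$.

\emph{Step 1: The extension.} Since $\vartheta(t)=o(t)$, \eqref{E4.6} shows that the segments do not meet $\omega$ if $h$ is small. Thus $\tilde\mu=\nabla u$ in $\omega$. By \eqref{E4.5}, the variation of $\tilde\mu$ outside $\omega$ is at most $Ch$.

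Every $y\in B_{C_1h}(x+\Lambda ha_x)$ satisfies $\lambda_x\cdot(y-x)\ge h$ and $|y-x|_2\le Ch$, so that $y\notin\omega$. Hence the new endpoints lie outside $U'=\omega+B_{C_1h}$, and $\tilde\mu$ is curl free in $U'$. It is locally the gradient of a BV function, and its period along a loop in $U'$ depends only on the homotopy class of the loop. The periods along loops in $\omega$ vanish. By \eqref{E2.2}, the maps $\Phi_t$, $0\le t\le h/c_0$, deform every loop in $U$ within $U'$ into a loop in $\omega$. Therefore $u$ has an extension to $U$ with gradient $\tilde\mu$. Let $\tilde u$ be its truncation to $[-M,M]$. Then $|\nabla\tilde u|$ is bounded by the variation of $\tilde\mu$.

\emph{Step 2: Translations.} Let $\xi\in B_h$, and let $x$ be an endpoint of an arc $\Gamma$. Consider the point $y$ of $\tilde\Gamma+\xi$ at arclength $t\le2\Lambda h$ from the end $x+\Lambda ha_x+\xi$. It satisfies $|y-x|_2\le C_2h$ for a fixed constant $C_2$. By the normalization of $\lambda_x$,
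\[
\lambda_x\cdot(y-x)\ge\Lambda h+\lambda_x\cdot\xi-t .
\]
According to \eqref{E4.6}, $y$ lies outside $\omega$ whenever
\[
t<\Lambda h+\lambda_x\cdot\xi-C_0\vartheta(C_2h).
\]
The right hand side does not exceed $2\Lambda h$. The length of $\tilde\Gamma$ is $\ell(\Gamma)+2\Lambda h$, so the two end pieces are disjoint if $2\Lambda h\le\ell_0$. If $x,x'$ are the endpoints of $\Gamma$, the part of $\tilde\Gamma$ in $\omega-\xi$ therefore has length at most
\[
\ell(\Gamma)-(\lambda_x+\lambda_{x'})\cdot\xi+2C_0\vartheta(C_2h).
\]
For a closed curve in $\omega$ the corresponding bound is $\ell(\Gamma)$. The linear term disappears on averaging over $\xi$ and $-\xi$. Summing over $\mathcal G$ and using \eqref{E4.5} we get \eqref{E4.4}.
\end{proof}

\begin{theorem}
\label{T4.3}
Let $n=2$, assume \eqref{E4.1} and \eqref{E4.2}, and let the norm be arbitrary. Then, for all $\epsilon>0$ and all sufficiently small $h>0$,
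\begin{equation}
e(\epsilon)\le C\Big(h^2+\vartheta(Ch)+\frac\epsilon h\Big).
\label{E4.7}
\end{equation}
If $\gamma>0$, then for small $\epsilon$ we also have
\begin{equation}
e(\epsilon)\le C\big(\epsilon+\vartheta(C\sqrt\epsilon)\big).
\label{E4.8}
\end{equation}
If $\gamma>0$ and $\omega$ is of type $2$, then $\bar u\in H^1(\omega)$.
\end{theorem}

\begin{proof}
Let $u_h=\eta_h*\tilde u$ in $\omega$. Proposition \ref{P4.2} gives
\begin{equation}
G(u_h)\le G(u)+C\vartheta(Ch),\qquad\|u_h-u\|_{L^1(\omega)}\le Ch .
\label{E4.9}
\end{equation}
Moreover $\|u_h\|_{L^\infty(\omega)}\le M$ and $|\nabla u_h|_2\le C/h$, so that $\|\nabla u_h\|^2_{L^2(\omega)}\le C/h$.

We claim that for $w=\tilde u$ and for $w=\tilde u^2$,
\begin{equation}
\Big|\int_\omega\psi\,(\eta_h*w-w)\,dx\Big|\le Ch^2\|\psi\|_{H^2(\R^2)}\qquad\forall\psi\in H^2(\R^2).
\label{E4.10}
\end{equation}
By density we may assume that $\psi$ is smooth. Put $\psi_\omega=\psi\chi_\omega$. For $\xi\in B_h$ we have
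\[
\int_\omega\psi(y)\big(w(y-\xi)-w(y)\big)dy=-\int_0^1\int_U\psi_\omega(x+t\xi)\,\xi\cdot d\nabla w(x)\,dt .
\]
This is clear if $\psi$ has compact support in $\omega$, and follows in general by dominated convergence. Since $\eta$ is even and $|\nabla w|\le C|\nabla\tilde u|$, the left hand side of \eqref{E4.10} is at most
\[
Ch\sup_{\xi\in B_h}\int_U\big|\psi_\omega(x+\xi)-\psi_\omega(x-\xi)\big|\,d|\nabla\tilde u|(x).
\]
By Propositions \ref{P2.2} and \ref{P4.2}, the set $U\cap\{d\le h\}$ contributes at most $Ch\|\psi\|_{L^\infty(\R^2)}$ to this integral. The set $\{d>h\}$ contributes at most
\[
h\int_{-1}^1\int_\omega|\nabla\psi(x+t\xi)|_2\,d|\nabla u|(x)\,dt .
\]
We apply the trace inequality of Meyers and Ziemer \cite{MZ}: if a positive measure $\mu$ on $\R^2$ satisfies $\mu(B_t(x))\le Ct$ for all balls, then $\int|\phi|\,d\mu\le C'\|\nabla\phi\|_{L^1(\R^2)}$ for $\phi\in C_c^1(\R^2)$. By \eqref{E2.4} it holds for $\mu=|\nabla u|$. Applied to the derivatives of $\psi$, multiplied by a fixed cutoff function, it bounds the last expression by $Ch\|\psi\|_{H^2(\R^2)}$. This proves \eqref{E4.10}.

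Next, let $V=\eta_h*\tilde u^2-u_h^2$, that is,
\[
V(y)=\int\big(\tilde u(y-\xi)-u_h(y)\big)^2\eta_h(\xi)\,d\xi .
\]
We have $\nabla u_h(y)=\int(\tilde u(y-\xi)-u_h(y))\nabla\eta_h(\xi)\,d\xi$. The Cauchy--Schwarz inequality gives $|\nabla u_h|_2^2\le C_\eta h^{-2}V$ with $C_\eta=4\int|\nabla\eta_0|_2^2\,dx$. Taking $w=\tilde u^2$ and $\psi=1$ on $\omega$ in \eqref{E4.10}, we deduce
\[
\int_\omega(u_h^2-u^2)\,dx\le Ch^2-\frac{h^2}{C_\eta}\|\nabla u_h\|^2_{L^2(\omega)} .
\]

We also use \eqref{E4.10} with $w=\tilde u$, for $\psi=1$ on $\omega$ and for an $H^2$ extension of $\bar\varphi|_\omega$. Together with \eqref{E2.5}, \eqref{E4.3} and \eqref{E4.9}, this yields
\[
J_\epsilon(u_h)-J(\bar u)\le C\big(h^2+\vartheta(Ch)\big)+\frac12\Big(\epsilon-\frac{\gamma h^2}{C_\eta}\Big)\|\nabla u_h\|^2_{L^2(\omega)} .
\]
Estimate \eqref{E4.7} follows, and the choice $h^2=C_\eta\epsilon/\gamma$ gives \eqref{E4.8}. If $\vartheta(t)=Ct^2$, the same choice and $J(u_h)\ge J(\bar u)$ show that $\epsilon\|\nabla u_h\|^2_{L^2(\omega)}\le C\epsilon$. Since $u_h\to\bar u$ in $L^1(\omega)$, we conclude that $\bar u\in H^1(\omega)$.
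\end{proof}

\begin{corollary}
\label{C4.4}
Let $n=2$ and assume \eqref{E4.1}. If the norm is of type $p$ and $\omega$ is of type $q$, then \eqref{E1.2} holds. If in addition $\gamma>0$, then $e(\epsilon)=O(\epsilon^{q/2})$. If $\omega$ is of class $C^1$, then $e(\epsilon)=o(\sqrt\epsilon)$ for every norm.
\end{corollary}

\begin{proof}
Theorem \ref{T3.1} gives the exponent $p/(p+1)$ and also covers $q=1$. For $q>1$ we use \eqref{E4.7} with $h=\epsilon^{1/(q+1)}$, and \eqref{E4.8}. For the last statement we take $h=\lambda\sqrt\epsilon$ in \eqref{E4.7}, and let first $\epsilon\to0$ and then $\lambda\to\infty$.
\end{proof}

\section{Optimality of the estimates}
\label{S5}
In this section $f=0$, the weights $\alpha>0$ and $\beta\ge0$ are arbitrary, and $\Omega$ is any bounded Lipschitz domain containing $\bar\omega$. We write $e(\epsilon)\asymp\epsilon^\theta$ if $c\epsilon^\theta\le e(\epsilon)\le C\epsilon^\theta$ for small $\epsilon$.

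Given $Q\in L^\infty(\omega)$, we call $z\in L^\infty(\omega)^n$ \emph{admissible for $Q$} if $|z|\le1$ and
\[
\int_\omega Qu\,dx=-\int_\omega z\cdot\nabla u\,dx\qquad\forall u\in H^1(\omega).
\]
The identity means that $\dv z=Q$ and that the normal trace of $z$ vanishes. For such a field,
\begin{equation}
G(u)+\int_\omega Qu\,dx\ge\int_\omega(1-|z|)N(\nabla u)\,dx\qquad\forall u\in H^1(\omega).
\label{E5.1}
\end{equation}
By strict approximation, the left hand side is nonnegative on $\BV$.

\begin{proposition}
\label{P5.1}
Suppose that $Q$ has an admissible field and that $\bar u\in\BV\cap L^\infty(\omega)$ satisfies $G(\bar u)+\int_\omega Q\bar u\,dx=0$. If $\alpha Q-\gamma\bar u$ extends to a smooth function on $\R^n$, then there is $y_d\in C(\bar\Omega)$ for which $\bar u$ solves \Pb\ and $\bar g=\alpha Q$.
\end{proposition}

\begin{proof}
Choose $\bar\varphi\in C_c^\infty(\Omega)$ equal to $\alpha Q-\gamma\bar u-\beta\int_\omega\bar u\,dx$ in $\omega$, and set $y_d=y_{\bar u}+\Delta\bar\varphi$. Then $\bar\varphi$ is the adjoint state of $\bar u$, and \eqref{E2.1} holds. This condition is sufficient because $F$ is convex.
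\end{proof}

\begin{proposition}
\label{P5.2}
Let $\bar u$ solve \Pb, and let $R\subset\omega$ be open with $|\nabla\bar u|(R)>0$. Suppose that for a linear function $\lambda\neq0$ and some $s\ge1$,
\[
D(u)\ge c\int_R|\lambda(x)|^sN(\nabla u)\,dx\qquad\forall u\in H^1(\omega).
\]
Then $e(\epsilon)\ge c'\epsilon^{s/(s+1)}$ for some $c'>0$ and all small $\epsilon$.
\end{proposition}

\begin{proof}
By Remark \ref{R2.4} and lower semicontinuity, $\int_RN(\nabla u_\epsilon)\,dx\ge c_1>0$ for small $\epsilon$. Let $h=\epsilon^{1/(s+1)}$, so that $h/\epsilon=h^{-s}$. We split $R$ into the parts where $|\lambda|>h$ and $|\lambda|\le h$. From \eqref{E2.6} we get
\[
c_1\le Ch^{-s}D(u_\epsilon)+C\sqrt h\,\|\nabla u_\epsilon\|_{L^2(\omega)}\le Ch^{-s}e(\epsilon)+C\big(h^{-s}e(\epsilon)\big)^{1/2}.
\]
Hence $h^{-s}e(\epsilon)$ is bounded away from zero.
\end{proof}

\subsection{The use of general norms}

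\begin{theorem}
\label{T5.3}
Let $n=2$, $\gamma=0$ and $s\in[1,2]$. Suppose that an invertible matrix $B$ satisfies
\begin{equation}
|\xi_1|\le|B\xi|\le|\xi|_{s'}\qquad\forall\xi\in\R^2 .
\label{E5.2}
\end{equation}
Then there are a Lipschitz domain $\omega$ of type $s$ and a target $y_d\in C(\bar\Omega)$ such that $e(\epsilon)\asymp\epsilon^{s/(s+1)}$. For $s=2$ one can take $\omega=B\big((-1,1)^2\big)$.
\end{theorem}

\begin{proof}
We use the coordinates $x=B\xi$. Let $A(t)=1+\frac14|t|^s$ and
\[
\omega=\{B\xi:|\xi_1|<1,\ |\xi_2|<A(\xi_1)\}.
\]
Since $A(t)\le A(t_1)+A'(t_1)(t-t_1)+C|t-t_1|^s$ for $s>1$, this domain is of type $s$. Choose $b\in C_c^\infty(-1,1)$ with $0\le b\le1$ and $b=1$ near $0$. We set $z(B\xi)=Bz_0(\xi)$, where
\[
z_0(\xi)=\frac{b(\xi_1)}{A(\xi_1)}\Big(1,\ \frac{\xi_2A'(\xi_1)}{A(\xi_1)}\Big).
\]
This field is tangent to $\partial\omega$, and its divergence is the smooth function $Q=b'(\xi_1)/A(\xi_1)$.

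For $s>1$ we have $(s-1)s'=s$ and $s'\ge2$, hence $|A'(\xi_1)|^{s'}/s'\le\frac18|\xi_1|^s$. Therefore
\[
|z|\le|z_0|_{s'}\le\frac{1+\frac18|\xi_1|^s}{1+\frac14|\xi_1|^s}\le1-\frac1{10}|\xi_1|^s .
\]
For $s=1$ the same bound follows from $|z_0|_\infty\le1/A$. Thus $z$ is admissible for $Q$.

Let $\bar u=\chi_{\{\xi_1>0\}}$. By \eqref{E5.2} the gradient of the function $x\mapsto\xi_1$ has $N$-norm one, so that
\[
G(\bar u)=2|\det B|=-\int_\omega Q\bar u\,dx .
\]
Proposition \ref{P5.1} provides the target. The lower bound follows from \eqref{E5.1} and Proposition \ref{P5.2}, and the upper bound from Corollary \ref{C4.4}. For $s=2$ the same argument applies to $B((-1,1)^2)$ with $z_0=(1-\xi_1^2,0)$.
\end{proof}

\begin{corollary}
\label{C5.4}
Let $n=2$ and $\gamma=0$.
\begin{enumerate}
\item For all $p,q\in[1,2]$, the order in \eqref{E1.2} is attained for the norm $|\cdot|_{p'}$, some domain of type $q$ and some target.
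\item For every norm there are a square and a target with $e(\epsilon)\asymp\epsilon^{2/3}$.
\item A norm gives $e(\epsilon)=o(\sqrt\epsilon)$ for all Lipschitz domains and all targets if and only if it is strictly convex.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement we take $s=\max\{p,q\}$ and $B=I$. For the second, let $K$ be the unit ball of $|\cdot|$. We choose for $B$ a multiple of a rotation that maps the unit disc onto the largest centered disc in $K$, and $(1,0)$ to a point of $\partial K$.

If the norm is not strictly convex, then $\partial K$ contains a segment $[\zeta-\tau,\zeta+\tau]$ with $\tau\neq0$. The matrix with columns $\zeta,\tau$ satisfies \eqref{E5.2} with $s=1$. Together with Theorem \ref{T3.1}, this proves the third statement.
\end{proof}

\subsection{The use of the $|\cdot|_\infty$ norm}
We first show that the exponent $q/2$ is optimal for $\gamma>0$. For $1<q<2$ the optimal control in the example is a Cantor function.

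\begin{theorem}
\label{T5.5}
Let $n=2$, $\gamma>0$, $|\cdot|=|\cdot|_\infty$ and $q\in[1,2]$. There are a Lipschitz domain of type $q$ and a target $y_d\in C(\bar\Omega)$ such that $e(\epsilon)\asymp\epsilon^{q/2}$.
\end{theorem}

\begin{proof}
We choose a nondecreasing function $\sigma$ on $\R$, rising from $0$ to $1/4$, with two properties. First, $|\sigma(t)-\sigma(t')|\le C|t-t'|^{q-1}$. Second, $\sigma$ is locally constant outside a compact set $Z\subset[0,1]$ whose $h$-neighborhood has measure at most $Ch^{2-q}$ for $h\le1$. For $q=1$ we take a step function, and for $q=2$ a piecewise linear one. For $1<q<2$ we take a multiple of the Cantor function with contraction ratio $2^{-1/(q-1)}$.

Let $A(t)=\exp\int_0^t\sigma$ and $\omega=\{|x_1|<2,\ |x_2|<A(x_1)\}$. This domain is of type $q$, and $1\le A<2$ on $(-2,2)$. Choose $b\in C_c^\infty(-2,2)$ with $0\le b\le1$ and $b=1$ near $[0,1]$. The field
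\[
z=b(x_1)\big(1,\ x_2\sigma(x_1)\big)
\]
is admissible for $Q=b'+b\sigma=(bA)'/A$. For $\bar u=(\alpha/\gamma)\sigma(x_1)$ we have
\[
\int_\omega Q\bar u\,dx=\frac{2\alpha}\gamma\int(bA)'\sigma\,dt=-\frac{2\alpha}\gamma\int A\,d\sigma=-G(\bar u).
\]
The function $\alpha Q-\gamma\bar u=\alpha(b'+(b-1)\sigma)$ is smooth, so Proposition \ref{P5.1} provides the target.

The function $\sigma(\cdot+h)-\sigma$ has integral $h/4$ and vanishes outside the $h$-neighborhood of $Z$. By the Cauchy--Schwarz inequality its $L^2$ norm is at least $ch^{q/2}$. With $R=(-1,3/2)\times(-1,1)$, $e_1=(1,0)$ and $h<1/2$, it follows that
\begin{equation}
ch^{q/2}\le\|\bar u(\cdot+he_1)-\bar u\|_{L^2(R)}\le2\|u_\epsilon-\bar u\|_{L^2(\omega)}+h\|\nabla u_\epsilon\|_{L^2(\omega)} .
\label{E5.3}
\end{equation}
For $h=\sqrt\epsilon$ the right hand side is at most $C\sqrt{e(\epsilon)}$ by \eqref{E2.6}. This is the lower bound. The upper bound is contained in Corollary \ref{C4.4}.
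\end{proof}

Next we show that a single reentrant corner, of any angle and orientation, is enough to produce the slowest rate. By a polygon we mean the interior of a simple closed polygonal line.

\begin{theorem}
\label{T5.6}
Let $n=2$ and $\gamma=0$, and let $\omega$ be a polygon. Suppose that the unit ball $K$ of $|\cdot|$ is polygonal, as it is for $|\cdot|_\infty$. If $\omega$ is convex, then $e(\epsilon)=O(\epsilon^{2/3})$ for every $y_d\in L^2(\Omega)$. If $\omega$ is not convex, then $e(\epsilon)\asymp\sqrt\epsilon$ for some $y_d\in C(\bar\Omega)$.
\end{theorem}

\begin{proof}
The upper bounds follow from Corollary \ref{C4.4}. Let the origin be a reentrant vertex of $\omega$. Near the origin, $\R^2\setminus\omega$ coincides with a closed convex cone $\mathcal C$ of opening less than $\pi$.

\emph{Step 1: A field at the corner.} Choose $\zeta$ in the relative interior of an edge of $K$ with $\pm\zeta\notin\mathcal C$. Choose $\tau\neq0$ such that $\zeta\pm\tau$ lie on this edge. We use the coordinates $x=\xi_1\zeta+\xi_2\tau$, in which \eqref{E5.2} holds with $s=1$. After changing the sign of $\tau$ if necessary, $\mathcal C\subset\{\xi_2\le-2\delta|\xi|_2\}$ for some $\delta\in(0,1/4)$.

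For a Lipschitz function $\psi(\xi)$ we write
\[
z[\psi]=(\partial_2\psi)\zeta-(\partial_1\psi)\tau .
\]
This field is divergence free, and $|z[\psi]|\le|\nabla_\xi\psi|_\infty$. Let $\theta$ be a smooth convex function with $\theta(t)=t_+$ for $|t|\ge\delta$, and let
\[
\psi_0(\xi)=|\xi|_2\,\theta(\xi_2/|\xi|_2).
\]
Convexity gives $\theta(t)\ge t_+$, $0\le\theta'\le1$ and $0\le\theta-t\theta'\le\delta(1-\theta')$. With $t=\xi_2/|\xi|_2$ we have
\[
\nabla_\xi\psi_0=(0,\theta')+(\theta-t\theta')\frac{\xi}{|\xi|_2},
\]
hence $|z[\psi_0]|\le1$. The field $z[\psi_0]$ is smooth outside the origin. It vanishes on $\mathcal C\setminus\{0\}$ and equals $\zeta$ where $\xi_2>\delta|\xi|_2$. Moreover $\psi_0\ge(\xi_2)_+$.

\emph{Step 2: The optimal control.} Fix a side $S$ of $\omega$, a vector $\zeta_S\in\partial K$ parallel to $S$, and an edge of $K$ containing $\zeta_S$. This edge is transversal to $S$. We choose a simple polygonal arc $\Sigma$ in $\omega$ from the origin to an interior point of $S$. Its first segment has direction $\tau$, and its last segment is parallel to the chosen edge.

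At each interior vertex of $\Sigma$ we cut the corner by a short convex chain that passes through all intermediate edge directions of $K$. After this modification, the normals of any two consecutive segments lie in the normal cone of one vertex of $K$. The arc divides $\omega$ into two components. Let $E$ be the one that lies on the side $\xi_1>0$ of the first segment, and let $\nu$ be its inner normal along $\Sigma$.

We cover $\Sigma$, endpoints included, by finitely many small discs $U_i$, each with a field $z_i$ such that
\[
|z_i|\le1,\qquad z_i\cdot\nu=N(\nu)\ \text{ on }\Sigma\cap U_i,\qquad z_i\text{ is tangent to }\partial\omega\cap U_i .
\]
In the disc $U_0$ around the origin we take $z_0=z[\psi_0]$. The closures of the other discs avoid the origin, and there $z_i$ is constant. It is $\pm\zeta_S$ at the endpoint on $S$, and a vertex of $K$ elsewhere.

Choose nonnegative $\phi_i\in C_c^\infty(U_i)$ with $\sum_i\phi_i\le1$, and with equality in a neighborhood of $\Sigma$. Then $\phi_0=1$ near the origin. The field $z=\sum_i\phi_iz_i$ is admissible for the smooth function $Q=\sum_i\nabla\phi_i\cdot z_i$. Since $z\cdot\nu=N(\nu)$ on $\Sigma$, the divergence theorem gives $G(\chi_E)+\int_EQ\,dx=0$. By Proposition \ref{P5.1} there is a target with solution $\bar u=\chi_E$ and $\bar g=\alpha Q$.

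\emph{Step 3: A second admissible field.} Choose $\rho>0$ so small that $W=\{|\xi|_\infty<2\rho\}$ satisfies $W\cap\omega=W\setminus\mathcal C$ and $z=z[\psi_0]$ in $W$. In $W$ we define
\[
\psi_1(\xi)=\xi_2+\frac\delta{3\rho}\big(\min\{|\xi_1|,\rho-|\xi_1|\}\big)_+(\rho-\xi_2)_+ .
\]
Then $|\partial_1\psi_1|\le\delta$, $1-\delta/6\le\partial_2\psi_1\le1$ and $\psi_1\le\xi_2+\delta|\xi_1|$. Also $\psi_1=\xi_2$ where $|\xi_1|\ge\rho$ or $\xi_2\ge\rho$. It follows that $\psi_1\le\psi_0$ on $\mathcal C\cap W$ and where $|\xi|_\infty\ge\rho$.

Thus $w=(\psi_1-\psi_0)_+$, extended by zero outside $W$, is a Lipschitz function that vanishes outside $\omega$. The field $z[w]$ is therefore orthogonal to all gradients in $L^2(\omega)^2$. The field $\tilde z=z+z[w]$ equals $z[\max\{\psi_0,\psi_1\}]$ in $W$ and $z$ elsewhere. Hence it is admissible for the same $Q$.

In $R=\{|\xi_1|<\rho/2,\ \rho/2<\xi_2<\rho\}$ we have $\psi_0=\xi_2\le\psi_1$, and so
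\[
|\tilde z|\le1-\frac\delta{3\rho}|\xi_1|\qquad\text{in }R .
\]
The set $R$ contains a piece of $\Sigma$. Now \eqref{E5.1} for $\tilde z$ and Proposition \ref{P5.2} with $s=1$ finish the proof.
\end{proof}

On the L-shaped domain the field can be written down explicitly, and the slow rate is stable under perturbations of the target.

\begin{theorem}
\label{T5.7}
Let $|\cdot|=|\cdot|_\infty$ and $\omega_L=(-1,1)^2\setminus([0,1]\times[-1,0])$. Suppose that either $\omega=\omega_L$ and $\gamma\ge0$, or $\omega=\omega_L\times(0,1)$ and $\gamma>0$. Then there is a nonempty open set $\mathcal U\subset L^2(\Omega)$ such that for every $y_d\in\mathcal U$ the optimal control takes exactly two values, jumps across $\{x_1=0\}$, and
\[
e(\epsilon)\asymp\sqrt\epsilon .
\]
If $\gamma>0$, then also $\|u_\epsilon-\bar u\|_{L^2(\omega)}\asymp\epsilon^{1/4}$.
\end{theorem}

\begin{proof}
With $r=|x_1|$ we define
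\[
z_1=\begin{cases}1-\frac14r-\frac34r^2&\text{if }x_2>0,\\ \frac34r(1-r)&\text{if }x_2<0,\end{cases}
\qquad
z_2=\begin{cases}0&\text{if }x_1>0,\\ \frac12(1-|x_2|)&\text{if }x_1<0,\end{cases}
\]
and $z_3=0$ if $n=3$. The normal component of $z$ vanishes on $\partial\omega$ and is continuous across $\{x_1=0\}$ and $\{x_2=0\}$. In each of the three parts of $\omega$,
\[
\dv z=Q:=-\tfrac14-\tfrac32x_1,\qquad|z|_\infty\le1-\tfrac14|x_1| .
\]
So $z$ is admissible for $Q$. For $E=\omega\cap\{x_1>0\}$ we have $G(\chi_E)=1=-\int_EQ\,dx$. Let $\mathcal V$ be the span of $1$ and $\chi_E$, and let $\Pi$ be the $L^2(\omega)$ projection onto $\mathcal V$. Then $G(v)+\int_\omega Qv\,dx=0$ on the set $\mathcal V_+=\{a\chi_E+b:a>0,\ b\in\R\}$.

There is a constant $C_P$ with
\[
\|u-\Pi u\|_{L^1(\omega)}\le C_P\int_\omega|x_1|N(\nabla u)\,dx\qquad\forall u\in H^1(\omega).
\]
Indeed, on the box $E$ this follows from the Poincar\'e inequality in $E\cap\{x_1>1/2\}$ and from
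\[
\int_0^{1/2}|u(t,x')-u(t+\tfrac12,x')|\,dt\le\int_0^1t\,|\partial_1u(t,x')|\,dt .
\]
The box $\omega\cap\{x_1<0\}$ is treated in the same way. Combining this with \eqref{E5.1}, we see that every $w$ with $\Pi w=0$ and $\|w\|_{L^\infty(\omega)}<\alpha/(8C_P)$ satisfies
\begin{equation}
\alpha G(u)+\int_\omega(\alpha Q+w)u\,dx\ge\frac\alpha8\int_\omega|x_1|N(\nabla u)\,dx\qquad\forall u\in H^1(\omega).
\label{E5.4}
\end{equation}
The left hand side is then nonnegative on $\BV$ and vanishes on $\mathcal V_+$.

Given $y_d\in L^2(\Omega)$, let $v$ minimize the strictly convex quadratic function $F(v)-\alpha\int_\omega Qv\,dx$ over $\mathcal V$. We write the gradient of $F$ at $v$ as $\alpha Q+w$, so that $\Pi w=0$. The map $y_d\mapsto(v,w)$ is continuous from $L^2(\Omega)$ to $\mathcal V\times L^\infty(\omega)$. Hence
\[
\mathcal U=\big\{y_d: v\in\mathcal V_+,\ \|w\|_{L^\infty(\omega)}<\alpha/(8C_P)\big\}
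\]
is open. For $y_d\in\mathcal U$ the control $v$ satisfies \eqref{E2.1}, so it is the solution $\bar u$. Then \eqref{E5.4}, Proposition \ref{P5.2} and Theorem \ref{T3.1} give $e(\epsilon)\asymp\sqrt\epsilon$.

To see that $\mathcal U$ is not empty, take $a>0$ and $\varphi\in C_c^\infty(\Omega)$ with
\[
\varphi=\alpha Q-\gamma a(x_1+\tfrac12)-\beta a\quad\text{in }\omega ,
\]
and let $y_d=y_{a\chi_E}+\Delta\varphi$. The gradient of $F$ at $a\chi_E$ is $\alpha Q+w$ with $w=\gamma a(\chi_E-x_1-\frac12)$. Since $\Pi w=0$, we have $v=a\chi_E$. Thus $y_d\in\mathcal U$ for small $a$.

Finally, let $\gamma>0$ and $y_d\in\mathcal U$. From \eqref{E2.6} we get $\|u_\epsilon-\bar u\|_{L^2(\omega)}\le C\epsilon^{1/4}$ and $\|\nabla u_\epsilon\|_{L^2(\omega)}\le C\epsilon^{-1/4}$. Since $\bar u$ jumps, \eqref{E5.3} holds with $q=1$ and $R=\omega\cap\{|x_1|<1/2,\ x_2>0\}$. Taking $h=\kappa\sqrt\epsilon$ with a small fixed $\kappa$ gives the lower bound for $\|u_\epsilon-\bar u\|_{L^2(\omega)}$.
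\end{proof}

\begin{remark}
Being open, $\mathcal U$ contains targets in $C_c^\infty(\Omega)$. The loss of order in Theorem \ref{T5.7} is therefore not caused by rough data. On the same domains the Euclidean norm gives $O(\epsilon^{2/3})$ for every target by Theorem \ref{T3.1}.
\end{remark}

\section{Conclusions}
The rate of the $H^1$-regularization depends on the norm in the definition of the total variation. For plane problems with $\gamma=0$ and an adjoint state in $H^2(\omega)$, the worst case over norms of type $p$ and domains of type $q$ is $\epsilon^{s/(s+1)}$ with $s=\max\{p,q\}$. Regularity of either the norm or the domain thus suffices for the order $2/3$. For the maximum norm and $\gamma>0$, the worst case under the same hypotheses is $\epsilon^{q/2}$.

Two questions are not settled here. The prolongation of level curves is specific to the plane, and we do not know whether a convex or smooth domain improves the order $1/2$ for every norm when $n=3$. For $\gamma>0$ and norms of type $p>1$, the exponents obtained are upper bounds only.

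\end{document}
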